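# STEP LENGTHS AND THE LIMITS OF STEEPEST DESCENT IN THE SPACE OF DESIGN MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives lower bounds for the steepest descent algorithm of Molchanov and Zuyev. They apply to every algorithm whose steps add one atom at a minimum of the gradient function and remove a fraction of mass that is non-decreasing in this function. We assume a smooth criterion with positive definite Hessian and a non-degenerate optimal design with at least two support points, each of them the end of an arc in the design space. From a suitable initial design, which depends on $\delta$, reaching accuracy $\delta$ takes at least $c\delta^{-1}$ steps with exact or Armijo line search, and at least $c\delta^{-1/2}$ steps with any step lengths that do not increase the criterion. For $D$-optimal designs with as many support points as parameters, as in polynomial regression on an interval, steepest descent attains both orders. In the same models it needs only $O(\log(1/\delta))$ steps if suitably chosen uphill steps are allowed.

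## 1. Introduction

Consider a linear regression model on a compact metric *design space* $X$, given by a row $f=(f_1,\dots,f_k)$ of continuous linearly independent functions. A design is a probability measure $\mu$ on $X$. Its quality is judged by a convex function $\Psi(\mu)=\Psi_0(M(\mu))$ of the *information matrix*

$$M(\mu)=\int\varphi(x)\,\mu(\mathrm dx),\qquad \varphi(x)=f(x)^\top f(x).$$

The choice $\Psi_0=-\log\det$ gives $D$-optimality. The derivative of $\Psi$ is represented by the *gradient function*

$$d(x,\mu)=\langle\nabla\Psi_0(M(\mu)),\varphi(x)\rangle ,$$

where $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices.

Many sequential algorithms find a global minimum point $x^+$ of $d(\cdot,\mu)$, called here the *target*, and pass to

$$\mu'=\mu-\rho+\varepsilon\delta_{x^+},\qquad 0\le\rho\le\mu,\quad \rho(X)=\varepsilon. \tag{1.1}$$

The classical algorithm of Wynn [19] and Fedorov [5], an instance of the Frank–Wolfe method [7], takes $\rho=\varepsilon\mu$. Molchanov and Zuyev [13, 14] showed that the steepest step in the total variation norm takes $\rho$ from the region where the gradient function is largest. They proposed to choose $\varepsilon$ by a standard procedure, such as the Armijo rule, and stated that the resulting algorithm is faster than the classical one. No rate is given in [14]. We ask how large the gain can be, and how much more can be obtained by a better choice of $\varepsilon$.

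On a finite design space the gain can be substantial. When the optimum lies inside a face of a polytope, the Frank–Wolfe method with line search zigzags and its error after $n$ steps is roughly $1/n$, see Canon and Cullum [4] and Wolfe [18]. In contrast, steps that are steepest in the $\ell_1$-norm give geometric convergence under strong convexity or related conditions, see [8, 16]. On a continuum, geometric convergence is known for non-degenerate problems when the weights of the atoms are re-optimised, exactly or approximately, along the way [6, 12, 15].

We show that on a continuum the steepest direction does not by itself remove the zigzag. Assume that the criterion is smooth with positive definite Hessian and that the optimal design satisfies the non-degeneracy conditions (A1)–(A3) below. For every small $\delta$ we construct an initial design from which steepest descent with exact or Armijo line search needs at least $c/\delta$ steps to reach accuracy $\delta$. The classical algorithm already achieves this order. From the same design, every sequence of step lengths that does not increase $\Psi$ needs at least $c/\sqrt\delta$ steps, even if it is planned with full knowledge of the solution.

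For non-degenerate $D$-optimal designs with $k$ support points, both bounds are sharp. Moreover, in these models it is the requirement to descend that slows the algorithm down: the same directions reach accuracy $\delta$ in $O(\log(1/\delta))$ steps if $\Psi$ may occasionally increase.

The closest earlier lower bounds are those of [4, 18]. We borrow from them the idea of combining a lower bound on the sum of the steps with an upper bound on the sum of their squares. Their bound on the sum rests on the fact that proportional removal leaves part of the initial measure in place. This fails for steepest descent, which can delete any region in one step, and our main task is to replace that argument. Recent lower bounds on strongly convex sets concern the Frank–Wolfe method with particular step rules and a starting point depending on the horizon [11], or general methods in high dimension [10]. Ours hold in each fixed model satisfying the assumptions, and the second covers all monotone step rules.

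It is known that step lengths alone can improve a polynomial rate. This was shown for the Frank–Wolfe method on polytopes in [2, 17] and for gradient descent in [1], see also [9]. Constant steps are shown in [17] to give a geometric rate on strongly convex sets, in a situation where line search does so too. In our setting a geometric rate is attained although no monotone rule can guarantee it.

Section 2 introduces the classes of steps and the assumptions. The lower bounds are proved in Section 3. Section 4 constructs the step lengths for $D$-optimal designs. Section 5 treats polynomial regression and gives an example of slow convergence from a fixed initial design.

## 2. Descent steps and non-degenerate designs

Throughout, $\Psi_0$ is three times continuously differentiable on the positive definite matrices and has positive definite Hessian there. It tends to infinity as its argument approaches a singular matrix, and is set to infinity at such matrices. Examples are $-\log\det M$ and $\operatorname{tr}M^{-1}$. The letters $c,C$ denote positive constants that depend on the model and may change from line to line. We write $\asymp$ for equality up to such factors.

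Let $\mu^*$ be an optimal design, and put

$$M^*=M(\mu^*),\qquad e(\mu)=\Psi(\mu)-\Psi(\mu^*),\qquad q(x)=d(x,\mu^*)-\min_X d(\cdot,\mu^*).$$

By the equivalence theorem ([14], Th. 3.2), $q$ vanishes on the support of $\mu^*$. The matrices $M(\mu)$ with $e(\mu)\le1$ form a compact convex set of positive definite matrices. Hence Taylor's formula gives

$$e(\mu)-\int q\,\mathrm d\mu\asymp\|M(\mu)-M^*\|^2\qquad\text{if } e(\mu)\le 1. \tag{2.1}$$

We assume that $\mu^*$ has a finite support $\{x_1,\dots,x_m\}$ with $m\ge2$, and use the following conditions.

- **(A1)** The matrices $\varphi(x_1),\dots,\varphi(x_m)$ are affinely independent.
- **(A2)** There is a partition of $X$ into Borel *cells* $X_i\ni x_i$ such that $\|\varphi(x)-\varphi(x_i)\|^2\le Cq(x)$ for $x\in X_i$.
- **(A3)** For each $i$ there is a continuous curve $\gamma_i:[0,r_0]\to X$ such that $\gamma_i(0)=x_i$, $q(\gamma_i(r))=r^2$ and $\varphi\circ\gamma_i$ is Lipschitz.

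For smooth $f$ on an interval, (A2) and (A3) hold if $q$ has no zeros other than the $x_i$ and each zero has multiplicity at most two.

**Definition 2.1.** A step (1.1) is *ordered* if $\rho(\mathrm dx)=\omega(x)\mu(\mathrm dx)$ for a Borel function $\omega:X\to[0,1]$ such that

$$\omega(x)\le\omega(x')\quad\text{whenever}\quad d(x,\mu)<d(x',\mu).$$

It is *steepest* if, for some $t$, the function $\omega$ equals one on $\{d>t\}$, is constant on $\{d=t\}$ and vanishes on $\{d<t\}$. The number $\varepsilon$ is the *length* of the step.

Steepest steps are those of [14] (Cor. 5.2), with the positive part taken to be a single atom as in [14] (Th. 5.1). Their scaled versions, the classical steps and the vertex exchange steps of [3] are all ordered.

Denote by $\rho_\varepsilon$ the measure removed by the steepest step of length $\varepsilon\in[0,1]$. It increases with $\varepsilon$ and is continuous in total variation. For a general step (1.1), the actual and the predicted decrease are

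$$\Delta=\Psi(\mu)-\Psi(\mu'),\qquad G=\int\big(d(x,\mu)-d(x^+,\mu)\big)\rho(\mathrm dx).$$

**Definition 2.2.** Fix $b\in(0,1)$. An ordered step is a *line search step* if at least one of the following holds:

1. it satisfies the Armijo inequality $\Delta\ge bG$;
2. $\mu'$ minimises $\Psi$ on the segment joining $\mu$ and $\mu'$;
3. it is a steepest step whose length minimises $\Psi(\mu')$ over $\varepsilon\in[0,1]$.

In the third case the step is called *exact*. Constants in statements about line search steps may also depend on $b$.

**Lemma 2.1.** *Let $e(\mu)\le1$. Every line search step satisfies $\Delta\ge0$ and*

$$\|M(\mu')-M(\mu)\|^2\le C\big(\Delta+\varepsilon\sqrt\Delta\big). \tag{2.2}$$

*An exact step satisfies $\Delta\ge c\,e(\mu)^2$, so that $n$ exact steps reduce the error to at most $C/n$.*

*Proof.* Clearly $\Delta\ge0$. Thus $e(\mu')\le1$, and strong convexity gives $G-\Delta\ge c\|M(\mu')-M(\mu)\|^2$. This settles the first case. In the second case the derivative of $\Psi$ at $\mu'$ along $\mu'-\mu$ is non-positive, whence $\Delta\ge c\|M(\mu')-M(\mu)\|^2$.

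In the third case let $G(\varepsilon')$ be the predicted decrease for the steepest step of length $\varepsilon'$. This function is concave and vanishes at zero. For lengths below a constant $t_0\in(0,1]$, the actual decrease is at least $G(\varepsilon')-C\varepsilon'^2$. Hence, for every $\varepsilon'\in(0,1]$,

$$\Delta\ge\max_{0\le t\le t_0}\big(tG(\varepsilon')-Ct^2\varepsilon'^2\big)\ge c\min\big\{G(\varepsilon'),\,G(\varepsilon')^2/\varepsilon'^2\big\}.$$

Taking $\varepsilon'=\varepsilon$ gives $G\le C(\Delta+\varepsilon\sqrt\Delta)$ and so (2.2). Taking $\varepsilon'=1$ gives $\Delta\ge c\,e(\mu)^2$, because $G(1)\ge e(\mu)$ by convexity. Thus $1/e$ grows by at least $c$ at every exact step. □

The last argument is the standard one from [7]. It gives the same bound $C/n$ for the classical algorithm with optimal step lengths.

## 3. Lower bounds for ordered steps

The following theorem says that, however close to the optimum it starts, the information matrix may have to travel a fixed distance before the error is reduced by a constant factor.

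**Theorem 3.1.** *Assume (A1)–(A3). For every sufficiently small $\delta>0$ there is a design $\mu_0$ with $\delta<e(\mu_0)\le C\delta$ and the following property. Let $\mu_1,\dots,\mu_N$ be obtained by successive ordered steps, with $e(\mu_n)\le e(\mu_0)$ for all $n$ and $e(\mu_N)\le\delta$. Then*

$$\sum_{n<N}\|M(\mu_{n+1})-M(\mu_n)\|\ge c \tag{3.1}$$

*and $N\ge c\delta^{-1/2}$. If all the steps are line search steps, then $N\ge c\delta^{-1}$.*

The initial design has the same amount of misplaced mass in every cell. Moving mass within a cell hardly changes $M$, while moving it between cells does. The proof shows that moves within the target's cell can only bring this cell level with the most advanced of the others, so that almost all further progress has to be paid for by moves between cells.

*Proof.* We choose a small $\theta>0$ and then define $h$ by $\delta=\theta h^2/2$. Thus $h$ can be assumed small in terms of $\theta$. Until Step 5, the constants depend on neither $\theta$ nor $h$.

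*Step 1. The initial design.* Let $\nu_i$ be the image under $\gamma_i$ of the uniform distribution on $[h,2h]$. For small $h$, the arc $\Gamma_i=\gamma_i([h,2h])$ lies in $X_i$, by (A2) and because the $\varphi(x_i)$ are distinct. Put

$$\mu_0=\mu^*+\theta\sum_{i=1}^m(\nu_i-\delta_{x_i}).$$

By (2.1), $e(\mu_0)\le C\theta h^2$. As long as every arc carries mass greater than $\theta/2$, the error is at least $\int q\,\mathrm d\mu_n>\delta$. Shortening the sequence, we may therefore let $N$ be the first time at which some arc has mass at most $\theta/2$.

Write $M_n=M(\mu_n)$ and $W_n=\nabla\Psi_0(M_n)-\nabla\Psi_0(M^*)$. Since $e(\mu_n)\le e(\mu_0)$, (2.1) yields

$$\|M_n-M^*\|+\|W_n\|\le C\sqrt\theta\,h. \tag{3.2}$$

Up to an additive constant, the gradient function at $\mu_n$ is $d_n=q+\langle W_n,\varphi\rangle$. If $x\in X_i$ and $d_n(x)\le d_n(x_i)$, then $q(x)\le C\|W_n\|\sqrt{q(x)}$ by (A2). Hence, for a suitable constant $C_1$, all targets lie in the sets

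$$B_i=\{x\in X_i:\ q(x)\le C_1\theta h^2\}.$$

For small $\theta$ these sets do not meet the arcs, and each $\mu_n$ is carried by $\bigcup_i(B_i\cup\Gamma_i)$.

For a symmetric matrix $W$ and $r\in[h,2h]$ define

$$\alpha_i(W)=\inf_{B_i}\big(q+\langle W,\varphi\rangle\big),\qquad T_i(r,W)=r^2+\langle W,\varphi(\gamma_i(r))\rangle-\alpha_i(W).$$

Then $d_n(\gamma_i(r))=\alpha_i(W_n)+T_i(r,W_n)$. By (A2), the function $\alpha_i(W)-\langle W,\varphi(x_i)\rangle$ is $Ch$-Lipschitz, and it vanishes at $W=0$. Consequently,

$$|T_i(r,W)-T_i(r,W')|\le Ch\|W-W'\|,\qquad T_i(r,0)=r^2. \tag{3.3}$$

If $\|W\|=O(\sqrt\theta\,h)$ and $\theta$ is small, then $|T_i(r,W)-r^2|\le h^2/10$. Moreover, by (A3), all difference quotients of $T_i(\cdot,W)$ then lie between $h$ and $5h$.

*Step 2. The moved mass.* Let $\omega_n$ and $\varepsilon_n$ describe the step from $\mu_n$. The function $d_n$ increases strictly along each arc, so $\omega_n\circ\gamma_i$ is non-decreasing on $[h,2h]$. The surviving fraction of the arc,

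$$\sigma_{i,n}(r)=\prod_{l<n}\big(1-\omega_l(\gamma_i(r))\big),$$

is therefore non-increasing in $r$.

Let $a_n$ be the mass removed from all the arcs at step $n<N$. On $B_i$ we have $d_n-\alpha_i(W_n)\le C\theta h^2$, so $d_n$ is smaller there than anywhere on $\Gamma_i$. As $\mu_n(\Gamma_i)>\theta/2$, it follows that $\omega_n\le2a_n/\theta$ on $B_i$. Thus $\varepsilon_n\le3a_n/\theta$, and

$$\sum_{n<N}a_n\le m\theta,\qquad\sum_{n<N}\varepsilon_n\le3m. \tag{3.4}$$

Let $L$ be the span of the differences $\varphi(x_i)-\varphi(x_1)$. Write $M_{n+1}-M_n=A_n+R_n$, where

$$A_n=\sum_i(\mu_{n+1}-\mu_n)(X_i)\,\varphi(x_i)\in L.$$

By (A2), $\|R_n\|\le C(ha_n+\sqrt\theta\,h\varepsilon_n)$, so that

$$\sum_{n<N}\|R_n\|\le C\sqrt\theta\,h. \tag{3.5}$$

Let $u_n$ be the mass removed outside the cell of the target. This is also the net gain of that cell, so $u_n\le C\|A_n\|$ by (A1). Hence

$$\sum_{n<N}u_n\le C\sum_{n<N}\|M_{n+1}-M_n\|+Ch. \tag{3.6}$$

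*Step 3. A slowly varying gradient.* The matrices $W_n$ may oscillate as mass passes between the cells. We now remove this oscillation.

Let $\mathcal H$ be the Hessian of $\Psi_0$ at $M^*$, and let $P$ be the orthogonal projection onto $(\mathcal HL)^\perp$. Consider the linear map

$$W\mapsto\Big(PW,\ \big(\langle W,\varphi(x_i)-\varphi(x_1)\rangle\big)_{i=2}^m\Big)\in(\mathcal HL)^\perp\times\mathbb R^{m-1}.$$

An element of its kernel has the form $\mathcal HA$ with $A\in L$ and $\langle\mathcal HA,A\rangle=0$, so it is zero. Since $\dim L=m-1$, the map is an isomorphism. The map

$$F(W)=\Big(PW,\ \big(\alpha_i(W)-\alpha_1(W)\big)_{i=2}^m\Big)$$

differs from it by a $Ch$-Lipschitz map. By the contraction principle, for small $h$ the map $F$ is a bijection with a $C$-Lipschitz inverse. Also $F(0)=0$.

Put $\overline W_n=F^{-1}(PW_n,0)$ and $v_n=\max_i\alpha_i(W_n)-\min_i\alpha_i(W_n)$. Then

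$$\|\overline W_n\|\le C\sqrt\theta\,h,\qquad\|W_n-\overline W_n\|\le Cv_n. \tag{3.7}$$

By (3.2) and the smoothness of $\Psi_0$,

$$W_{n+1}-W_n=\mathcal H(A_n+R_n)+O(\sqrt\theta\,h\varepsilon_n).$$

Since $P\mathcal HA_n=0$, the bounds (3.4) and (3.5) give

$$\sum_{n<N}\|\overline W_{n+1}-\overline W_n\|\le C\sqrt\theta\,h. \tag{3.8}$$

*Step 4. Progress of the most advanced cell.* Let $J=[3.2h^2,3.8h^2]$. For $t\in J$ the equation $T_i(r,\overline W_n)=t$ has a unique solution $r_{i,n}(t)$, which lies in $[7h/4,2h]$. Define

$$Q_n=\int_J\min_i\sigma_{i,n}(r_{i,n}(t))\,\mathrm dt.$$

Then $Q_0=0.6h^2$. At time $N$ one of the non-increasing functions $\sigma_{i,N}$ has mean at most $1/2$ on $[h,2h]$, and so is at most $2/3$ on $[7h/4,2h]$. Hence $Q_N\le0.4h^2$.

We pass from $Q_n$ to $Q_{n+1}$ by updating first the functions $\sigma$ and then the functions $r$. Let the target at step $n$ lie in $X_j$. Then $\alpha_j(W_n)$ is the smallest of the numbers $\alpha_i(W_n)$. Since $m\ge2$, the largest is attained at some index $l\ne j$. Put $\xi_i(t)=\gamma_i(r_{i,n}(t))$. By (3.3) and (3.7),

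$$d_n(\xi_i(t))=\alpha_i(W_n)+t+O(hv_n).$$

As $\alpha_l(W_n)-\alpha_j(W_n)=v_n$ and $h$ is small, we get

$$d_n(\xi_j(t))\le d_n(\xi_l(t))<d_n(\xi_l(t'))\qquad\text{for } t<t'.$$

The step is ordered and $\omega_n\circ\xi_l$ is monotone. Therefore $\omega_n(\xi_j(t))\le\omega_n(\xi_l(t))$ for all but countably many $t$. For such $t$, abbreviating $\sigma_i=\sigma_{i,n}(r_{i,n}(t))$ and $\omega^{(i)}=\omega_n(\xi_i(t))$, we have

$$\min_i\sigma_i-\min_i\sigma_i(1-\omega^{(i)})\le\min_i\sigma_i\cdot\max_{i\ne j}\omega^{(i)}\le\sum_{i\ne j}\sigma_i\omega^{(i)}.$$

The mass of $\mu_n$ on the $i$th arc is $(\theta/h)\sigma_{i,n}(r)\,\mathrm dr$, and $\mathrm dt\le5h\,\mathrm dr$. So the first update decreases the integral by at most $5h^2u_n/\theta$.

For the second update, note that each superlevel set of the integrand is an initial interval of $J$. By (3.3), its right end moves by at most $Ch\|\overline W_{n+1}-\overline W_n\|$. Integrating over the levels in $(0,1)$ gives the same bound for the change of the integral. Summing over $n$ and using (3.8), we obtain

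$$0.2h^2\le Q_0-Q_N\le\frac{5h^2}{\theta}\sum_{n<N}u_n+C\sqrt\theta\,h^2.$$

*Step 5. Counting the steps.* Fix $\theta$ so small that the last term is at most $0.1h^2$. Then $\sum u_n\ge\theta/50$, and (3.6) gives (3.1) for small $h$. By (3.2), each term of (3.1) is at most $C\sqrt\delta$, whence $N\ge c\delta^{-1/2}$.

For line search steps with decreases $\Delta_n$, put $S=\sum_{n<N}\sqrt{\Delta_n}$. By (3.1), (2.2), (3.4) and the Cauchy–Schwarz inequality,

$$c\le\sum_{n<N}\big(\Delta_n^{1/2}+\varepsilon_n^{1/2}\Delta_n^{1/4}\big)\le S+\sqrt{3mS}.$$

Thus $S\ge c$. On the other hand, $S^2\le N\sum_n\Delta_n\le CN\delta$. □

**Remark 3.1.** (*Ties*) The target may be any global minimum point, but the proof uses that each step has a single target. The theorem does not cover steps that share the added mass between tied minima in different cells.

## 4. Fast step lengths for $D$-optimal designs

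In this section the target is found first, with ties resolved arbitrarily, and the length is chosen afterwards.

**Theorem 4.1.** *Let $\Psi_0=-\log\det$ and $m=k\ge2$, and assume (A2). Let $e(\mu_0)\le1$ and $0<\delta\le1/2$. The lengths of steepest steps starting from $\mu_0$ can be chosen so that an error of at most $\delta$ is reached*

(i) *in at most $C\delta^{-1/2}$ steps, none of which increases $\Psi$;*

(ii) *alternatively, in at most $C\log(1/\delta)$ steps, with all intermediate errors at most one.*

The idea is to send mass back and forth between two cells, since each transfer replaces badly placed mass by a well placed atom. In (ii) the transfers have a fixed size. In (i) they are over-relaxed steps whose size grows in arithmetic progression, so that the gain from better placement pays for the growing imbalance of the weights.

Since $m=k$, the vectors $f(x_i)$ form a basis and the optimal weights equal $1/k$. A change of basis affects neither $d$, nor $e$, nor the validity of (A2). We may thus assume that $f(x_i)$ is the $i$th unit vector. Then

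$$M^*=I/k,\qquad d(x,\mu)=-f(x)M(\mu)^{-1}f(x)^\top,\qquad q=k(1-|f|^2).$$

For $x\in X_i$,

$$\varphi(x)-\varphi(x_i)\ \text{ has diagonal entries } O(q(x)) \text{ and other entries } O(\sqrt{q(x)}). \tag{4.1}$$

Indeed, (A2) gives $f_i^2\sum_{j\ne i}f_j^2\le Cq$, and it gives $q\ge c$ when $f_i^2<1/2$. Since $|f|\le1$, it follows that $\sum_{j\ne i}f_j^2\le Cq$, and then $1-f_i^2\le Cq$.

For a design $\mu$ put

$$y_i=\mu(X_i)-1/k,\qquad\alpha_i=\inf_{X_i}d(\cdot,\mu),\qquad H_i=\mu\text{-}\operatorname*{ess\,sup}_{X_i}\big(d(\cdot,\mu)-\alpha_i\big).$$

For a small constant $\tau>0$, to be fixed at the end, define

$$V(\mu)=\sum_iH_i+\tau|y|+e(\mu)/\tau .$$

The constants in $O(\cdot)$ do not depend on $\tau$. The symbol $o(\cdot)$ refers to $\tau\to0$, uniformly over the designs involved.

The steps are grouped into *rounds*. A round starts at a design $\mu^\circ$ with $0<V(\mu^\circ)\le\tau^4$, whose characteristics are marked by a circle. During the round we keep fixed

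$$H=\max\{H_1^\circ,\dots,H_k^\circ,\tau|y^\circ|\},\qquad s(x)=d(x,\mu^\circ)-\alpha_i^\circ\quad(x\in X_i).$$

Note that $H\le\tau^4$ and $|y^\circ|^2\le H^2/\tau^2\le\tau^2H$. To the current design we attach the *levels* $z_i$ and their energy $\Phi$:

$$z_i=\alpha_i^\circ+k+k^2(y_i-y_i^\circ),\qquad\Phi=|z|^2/(2k^2).$$

**Lemma 4.1.** *For small $\tau$ we have $H\le V(\mu^\circ)\le CH/\tau$ and $z=k^2y+O(H)$. Let $\mu$ be obtained from $\mu^\circ$ by steepest steps of total length at most $3\tau$. Then*

$$\|M(\mu)-M(\mu^\circ)\|\le|y-y^\circ|+C\tau\sqrt H. \tag{4.2}$$

*For $\mu$-almost all $x\in X_i$, and for the target if it lies in $X_i$,*

$$d(x,\mu)-\alpha_i=s(x)+O(\tau H),\qquad\alpha_i+k=z_i+O(\tau H+|y|^2). \tag{4.3}$$

*Consider a further steepest step within the same total length, and mark its result by a prime. If $|y|+|y'|=o(\sqrt H)$, then*

$$\begin{aligned}\Psi(\mu')-\Psi(\mu)&=-G+\tfrac12k^2|y'-y|^2+\varepsilon\,o(H)\\&=\Phi'-\Phi-\int s\,\mathrm d\rho+\varepsilon\,o(H).\end{aligned} \tag{4.4}$$

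*Proof.* Write $S=M(\mu)^{-1}$, and let $S_{\rm off}$ be its off-diagonal part. Then $d(x_i,\mu)=-S_{ii}$. If $M(\mu)$ is close to $M^*$ and $x\in X_i$, then (4.1) gives

$$\begin{aligned}d(x,\mu)-d(x_i,\mu)&=q(x)-\langle S-kI,\varphi(x)-\varphi(x_i)\rangle\\&\ge\tfrac12q(x)-C\|S_{\rm off}\|\sqrt{q(x)}.\end{aligned} \tag{4.5}$$

By (2.1) and (4.1), $\|M^\circ-M^*\|\le C\sqrt{e^\circ}$ and $M^\circ_{ii}=1/k+y_i^\circ+O(e^\circ)$. Expanding the inverse and using (4.5), we obtain

$$\alpha_i^\circ=-k+k^2y_i^\circ+O(e^\circ).$$

Convexity and $\sum_iy_i^\circ=0$ now give

$$e^\circ\le\int d(\cdot,\mu^\circ)\,\mathrm d(\mu^\circ-\mu^*)\le H+k^2|y^\circ|^2+Ce^\circ|y^\circ|.$$

Thus $e^\circ\le2H$, which proves the first two assertions. By (4.5), $\mu^\circ$ is carried by $\{q\le CH\}$.

We claim that $\mu^\circ$ and all targets are confined to $Z=\{q\le C_1H\}$ for a suitable constant $C_1$. Suppose that this holds for the targets used to obtain $\mu$. By (4.1),

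$$M(\mu)-M^\circ=\operatorname{diag}(y-y^\circ)+E,$$

where $E$ has diagonal entries $O(C_1\tau H)$ and other entries $O(\tau\sqrt{C_1H})$. For $\tau$ small in terms of $C_1$, this implies $\|S_{\rm off}\|\le C\sqrt H$ with $C$ independent of $C_1$. By (4.5), every $x\in X_i$ with $d(x,\mu)\le d(x_i,\mu)$ has $q(x)\le CH$, again independently of $C_1$. The claim follows by induction once $C_1$ is large enough. We have also obtained (4.2), and shown that $\alpha_i$ equals the infimum over $Z\cap X_i$.

Now use $S-S^\circ=-S(M(\mu)-M^\circ)S^\circ$ and $S_{ii}=k+O(|y|+H)$. They show that $S-S^\circ$ has off-diagonal entries $O(\tau\sqrt H)$ and diagonal entries $O(\tau)$. More precisely,

$$S_{ii}-S_{ii}^\circ=-k^2(y_i-y_i^\circ)+O(\tau H+|y|^2).$$

By (4.1), for $x\in Z\cap X_i$,

$$d(x,\mu)-d(x,\mu^\circ)=-(S_{ii}-S^\circ_{ii})+O(\tau H).$$

Taking infima over $Z\cap X_i$ gives both parts of (4.3).

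For the last assertion, both information matrices lie within $O(\sqrt H)$ of $M^*$. Hence

$$\Psi(\mu')-\Psi(\mu)=-G+\tfrac12k^2\big(1+O(\sqrt H)\big)\|M(\mu')-M(\mu)\|^2.$$

By (4.1), the squared norm equals $|y'-y|^2+O(\varepsilon^2H)$. Since $\varepsilon\le3\tau$ and $|y'-y|^2=\varepsilon\,o(\sqrt H)$, the first line of (4.4) follows. The second follows from it, because (4.3) gives $-G=z\cdot(y'-y)-\int s\,\mathrm d\rho+\varepsilon\,o(H)$. □

We record what (4.3) says about a step. The target has $s=O(\tau H)$, and its cell has the lowest level up to $O(\tau H+|y|^2)$. In particular, all mass present during the round has $0\le s\le H$. For almost every removed point $x\in X_i$ and almost every retained point $x'\in X_j$,

$$z_i+s(x)\ge z_j+s(x')-O(\tau H+|y|^2). \tag{4.6}$$

The term $|y|^2$ can be omitted if $i=j$. No cell is ever emptied, because $\tau$ is small.

**Lemma 4.2.** *For small $\tau$ there is a round leading to a design $\mu$ with $V(\mu)\le V(\mu^\circ)-H/6$. It can be made of at most $CH^{-1/2}$ steps that do not increase $\Psi$. Alternatively, it can be made of at most $C\log(1/\tau)$ steps with all errors at most one.*

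*Proof.* The round has up to five stages.

*Stage 1. Balancing.* Let $K$ be a large constant. While $|y|>KH$, take steps of length $\varepsilon=|y|/(4\sqrt k)$.

Since $\sum y_i=0$, we have $\max y_i-\min y_i\ge4\varepsilon$. Up to errors $O(H)$, the target's cell $X_j$ has the smallest $y_j$, and by (4.6) every cell $X_i$ losing mass has the largest $y_i$. For large $K$ this gives $y_i-y_j\ge2\varepsilon$. As $|y'-y|^2\le2\varepsilon^2$,

$$|y'|^2\le|y|^2-2\varepsilon^2=\Big(1-\frac1{8k}\Big)|y|^2.$$

Also $\Phi'-\Phi\le-k^2\varepsilon^2+CH\varepsilon$, so $\Psi$ decreases by (4.4) if $K$ is large. From any state with $KH<|y|=o(\sqrt H)$, balancing therefore takes $O(\log(|y|/H))$ descending steps of total length $O(|y|)$. At the start of the round this is $O(\log(1/\tau))$ steps.

If all $H_i^\circ<H$, the round ends here. Otherwise fix $i_0$ with $H^\circ_{i_0}=H$, and call the cell $X_i$ *wide* if $H_i^\circ>H/2$. We say that *success* occurs as soon as one of the following holds:

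- **(S1)** some wide cell $X_i$ has no mass left on $\{s>H_i^\circ-H/4\}$;
- **(S2)** the mass removed from $\{s\ge H/5\}$ during the round has reached $\tau$.

Stages 2–4 are run only until success. The step that produces it is shortened so as to end at that moment, and we then go to Stage 5, with one exception described in Stage 4. Bounds on the removed mass that hold before success extend to the shortened step, by the continuity of $\rho_\varepsilon$.

Before success, every wide cell retains mass with $s>H/4$, and $X_{i_0}$ retains mass with $s>3H/4$. By (4.6),

$$\text{until success, all mass removed from a wide cell has } s\ge H/5. \tag{4.7}$$

*Stage 2. Bringing the target into a wide cell.* While the target's cell $X_j$ is not wide, take steps of length $\varepsilon=H/(16k^2)$.

Comparison with $X_{i_0}$ in (4.6) shows that all removed mass has $z_i+s\ge z_j+3H/4-o(H)$. So these steps decrease $\Psi$, by (4.4). It also shows that a cell which loses mass and is not wide has $z_i\ge z_j+H/5$. Every cell has $z_i\ge z_j-o(H)$.

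Let $T$ be the total length of the steps made so far in this stage, and let $B$ be the part of it removed from cells that are not wide. Summing $\Phi'-\Phi\le z\cdot(y'-y)+k^2\varepsilon^2$ gives

$$0\le\Phi\le CH^2-HB/5+HT/10.$$

Thus $B\le CH+T/2$ and $|z|\le C\sqrt{H^2+HT}$. The wide cells have received nothing and have lost mass $T-B$, so $T-B\le C(|z|+H)$. Together these bounds give $T\le CH$. In particular, $y$ remains $O(H)$, which by induction justifies the error terms used above. The stage ends after $O(1)$ steps.

*Stage 3. Raising the wide cell.* The target now lies in a wide cell $X_l$. Put $u(\varepsilon)=\rho_\varepsilon(X\setminus X_l)$, and let $t(\varepsilon)$ be the essential supremum of $d(\cdot,\mu)$ with respect to $\mu-\rho_\varepsilon$. The function $t$ is non-increasing and right-continuous. Take one step, of the least length for which

$$t(\varepsilon)\le\alpha_l+k^2u(\varepsilon)+H/8,$$

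unless success comes first.

Since $t\le\alpha_l+CH$, we have $u=O(H)$ up to that moment. By (4.7), one of the two events does occur. By minimality, all removed mass has $d\ge\alpha_l+k^2u+H/8$, so $G\ge k^2u^2+\varepsilon H/8$. As $|y'-y|^2\le2u^2$, the step decreases $\Psi$ by (4.4).

Suppose that success has not occurred, and denote the new levels by $\bar z_i=O(H)$. The level of $X_l$ has risen by $k^2u$ and the other levels have not risen. Hence

$$\bar z_i+s(x)\le\bar z_l+H/8+o(H)\quad\text{for almost all } x\in X_i,\ i\ne l. \tag{4.8}$$

*Stage 4. Exchange between two cells.* Let the next target lie in $X_j$. If $j=l$, then by (4.6) and (4.8) the next step removes mass only from $X_l$ until success. Take this step. It leaves $y$ unchanged and decreases $\Psi$ by (4.4) and (4.7).

Let now $j\ne l$, and put $g=\bar z_l-\bar z_j$. Then $-o(H)\le g\le CH$, and $\bar z_j\le\bar z_i+o(H)$ for all $i$. We shall only visit states of the form

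$$z_l=\bar z_l-p,\qquad z_j=\bar z_j+p,\qquad z_i=\bar z_i\quad(i\ne j,l).$$

Inequality (4.8) persists, since new atoms in $X_j$ also satisfy it. When $p=o(\sqrt H)$, (4.3), (4.6) and (4.8) imply the following.

(a) At the initial state $p=0$, and whenever $p\le-H/50$, the target lies in $X_j$. Until success, mass is removed only from $X_l$, because this cell retains mass with $z_l+s>\bar z_l+H/4$.

(b) Whenever $p\ge g+H/6$, the target lies in $X_l$, because $z_l\le\bar z_j-H/6$. Mass is removed only from $X_j\cup X_l$, because $z_j\ge\bar z_l+H/6$.

For the *monotone version*, choose the lengths so that $p$ runs through the values

$$p_{2n}=-\frac{nH}{50},\qquad p_{2n+1}=g+\frac H6+\frac{nH}{50},\qquad n=0,1,\dots$$

A step from $p$ to $p'$ has

$$\Phi'-\Phi=(p'-p)(p+p'-g)/k^2.$$

In a step of type (a), $\varepsilon=(p'-p)/k^2$ and $p+p'-g\le H/6$. By (4.4) and (4.7), the increment of $\Psi$ is at most $\varepsilon(H/6-H/5+o(H))\le0$.

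In a step of type (b), the mass $u=(p-p')/k^2$ comes from $X_j$, the rest comes from $X_l$, and $p+p'-g\ge H/7$. The increment of $\Psi$ is at most

$$-uH/7-(\varepsilon-u)H/5+\varepsilon\,o(H)\le0.$$

Both estimates also cover shortened steps. The full step from $p_{2n}$ removes mass at least $nH/(25k^2)$ from $\{s\ge H/5\}$. So success occurs within $O(\sqrt{\tau/H})$ steps, and $p=O(\sqrt{\tau H})=o(\sqrt H)$ throughout.

For the *unrestricted version*, make a single step of type (a) and continue it until success. It ends at some $p\le k^2\tau$. Let $K'$ be a large constant. If $p\le K'H$, go to Stage 5. Otherwise make one more step of the same length. Before this extra step, $z_j=p+O(H)$, $z_l=-p+O(H)$, the other levels are $O(H)$, and the errors in (4.3) are $O(\tau p)$. Hence it moves mass only from $X_j$ to $X_l$, and restores $p=0$. In both cases we end with $y=O(H)$.

*Stage 5. Final balancing.* Repeat the balancing procedure until $|y|\le KH$. This takes $O(\log(1/H))$ steps in the monotone version and $O(1)$ steps in the unrestricted one.

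The stated numbers of steps follow. In Stages 3 and 4, at most $\tau$ is removed from $X_l$ and at most $\tau+O(\sqrt{\tau H})$ from the other cells. The remaining stages have total length $O(H/\tau+\sqrt{\tau H})$. So the total length stays below $3\tau$, as Lemma 4.1 requires. By (4.2), all information matrices stay within $O(\tau)$ of $M^*$, and all errors are at most one.

It remains to estimate $V$ at the final design $\mu$. We have $\tau|y|=O(\tau H)$. By (4.3), $H_i\le H_i^\circ+O(\tau H)$ for all $i$, and under (S1) one of these bounds improves by $H/4$. Let $\rho_{\rm tot}$ be the sum of all removed measures. The added atoms have total mass at most $3\tau$ and $s=O(\tau H)$. Taylor's formula at $\mu^\circ$ and (4.2) give

$$e(\mu)-e^\circ=z^\circ\cdot(y-y^\circ)-\int s\,\mathrm d\rho_{\rm tot}+O\big(\tau^2H+|y-y^\circ|^2\big).$$

Both $z^\circ$ and $y-y^\circ$ are $O(H/\tau)$, and $H\le\tau^4$. Therefore

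$$\frac{e(\mu)-e^\circ}{\tau}=-\frac1\tau\int s\,\mathrm d\rho_{\rm tot}+O(\tau H).$$

Under (S2) the first term on the right is at most $-H/5$. If the round ended after Stage 1 because all $H_i^\circ<H$, then $\tau|y^\circ|=H$. In every case $V(\mu)\le V(\mu^\circ)-H/5+O(\tau H)$. □

*Proof of Theorem 4.1.* Fix a sufficiently small $\tau$. By Lemma 2.1, a number of exact steps depending only on $\tau$ and the model gives $e\le\tau^{12}$. By (2.1), we then have $d=-k+q+O(\tau^6)$ uniformly on $X$, and the set $\{d>-k+\tau^5\}$ has mass $\varepsilon\le2\tau^7$.

Remove this mass by one steepest step. Since $\min d\le\int d\,\mathrm d\mu=-k$, the decrease of $\Psi$ is at least $\tau^5\varepsilon-C\varepsilon^2\ge0$. The new design is carried by $\{q\le2\tau^5\}$ and has error at most $\tau^{12}$. Hence $V=O(\tau^5)\le\tau^4$.

Now perform rounds until $V\le\delta$, which implies $e\le\delta$. By Lemmas 4.1 and 4.2, each round multiplies $V$ by at most $1-c\tau$. There are $O(\log(1/\delta))$ rounds, which proves (ii). A monotone round has at most $C(\tau V)^{-1/2}$ steps, and summing the geometric series proves (i). □

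**Remark 4.1.** (*Information used*) The lengths are determined by the iterates, their gradient functions, the cells and the constants $\tau,K,K'$. The positions of the optimal support points are not used. The constants depend on the model, and we have not tried to make them practical.

## 5. Polynomial regression

Let $X=[-1,1]$ and $f(x)=(1,x,\dots,x^{k-1})$ with $k\ge2$. Suppose that $\nabla\Psi_0$ is negative definite, as it is for $-\log\det M$ and $\operatorname{tr}M^{-1}$. Then $q$ is a polynomial of degree exactly $2k-2$. It is non-negative on $X$ and has at least $k$ zeros there, since $M^*$ is non-singular. Counting multiplicities shows that its zeros are $\pm1$, both simple, and $k-2$ double zeros in the interior. Thus $m=k$ and (A1)–(A3) hold. Lemma 2.1 and Theorems 3.1 and 4.1 now give the following result.

**Corollary 5.1.** *Consider the $D$-optimal design problem for polynomial regression of a fixed positive degree on $[-1,1]$. Let $N(\delta)$ be the supremum, over initial designs with error at most one, of the least number of admissible steepest steps needed to reach an error of at most $\delta$. As $\delta\to0$,*

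$$\begin{cases}N(\delta)\asymp\delta^{-1}&\text{if only line search steps are admissible},\\ N(\delta)\asymp\delta^{-1/2}&\text{if all steps that do not increase }\Psi\text{ are admissible},\\ N(\delta)=O(\log(1/\delta))&\text{if all lengths are admissible}.\end{cases}$$

The lower bounds concern guarantees that are uniform in the initial design, and particular runs may be faster. The next example shows that, for exact steps, the exponent cannot be improved even if the constant may depend on the initial design.

**Example 5.1.** (*A single slow run*) Take $k=2$ and the $D$-criterion, and let $0<\beta<1$. We construct an initial design from which exact steps give

$$e(\mu_n)\asymp n^{-(1+\beta)/(1-\beta)}.$$

Here $\det M(\mu)$ is the variance of $\mu$, and its maximum is one. A steepest step removes the mass nearest to the mean and places it at the endpoint farthest from the mean.

Choose a small $t_0>0$, and define a decreasing sequence and a measure by

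$$t_{n+1}^\beta+\tfrac12t_{n+1}=t_n^\beta,\qquad\lambda(\mathrm du)=\frac{\beta u^{\beta-1}}{2-u}\,\mathrm du.$$

Say that a design is of *type $n$* if, possibly after the reflection $x\mapsto-x$, it has mean $t_{n+1}/2$ and consists of

- atoms at $\pm1$;
- the image of $\lambda|_{(0,t_n]}$ under $u\mapsto1-u$;
- the image of $\lambda|_{(0,t_{n+1}]}$ under $u\mapsto u-1$.

For small $t_0$ there is a design $\mu_0$ of type $0$.

At a design of type $n$ the target is $-1$. The mass on the right is within distance $1-t_{n+1}/2$ of the mean, and almost all mass on the left is farther away. So the right tail is removed first, starting from its inner end. When this tail has been cut to length $t$, the mean is

$$\bar x=\tfrac12t_{n+1}-(t_n^\beta-t^\beta)=t^\beta-t_{n+1}^\beta.$$

Moving mass from $1-t$ to $-1$ changes the variance at the rate $(2-t)(t+2\bar x)$. This rate is positive for $t>t_{n+2}$ and negative for $t<t_{n+2}$, and it stays negative while the atom at $1$ is being removed. Still longer steps leave a variance of at most $t_0^2$. The exact step therefore stops at $t=t_{n+2}$, where $\bar x=-t_{n+2}/2$. Its result is of type $n+1$.

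The numbers $v_n=t_n^\beta$ satisfy $v_n-v_{n+1}=v_{n+1}^{1/\beta}/2$. Hence $v_n\to0$ and $v_n/v_{n+1}\to1$, and the increments of $v_n^{1-1/\beta}$ tend to $(1-\beta)/(2\beta)$. So $t_n\asymp n^{-1/(1-\beta)}$. Finally,

$$e(\mu_n)\asymp1-\det M(\mu_n)=\frac{\beta}{1+\beta}\big(t_n^{1+\beta}+t_{n+1}^{1+\beta}\big)+\frac{t_{n+1}^2}{4}\asymp n^{-(1+\beta)/(1-\beta)}.$$

The exponent $(1+\beta)/(1-\beta)$ tends to one as $\beta\downarrow0$.
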